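# The resampling cost of conditional calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional calibration boosts the e-BH procedure by resampling the data under each of $m$ null hypotheses. One round leaves part of the false discovery rate (FDR) budget unused, and Lee and Ren (2024) propose nesting further rounds to recover more of it. We determine the cost of this recovery, up to a logarithmic factor in the exponent, for procedures that access the model only by conditional resampling. The benchmark is any rule that thresholds given scores and keeps each conditional FDR contribution at most $\alpha/m$.

Fix $\alpha\le 1/2$, let $\varepsilon$ be small, and let $m\ge\varepsilon^{-2}$. A procedure with the usual guarantee $\mathrm{FDR}\le\pi_0\alpha$ needs $m^{\Omega(1/\varepsilon)}$ resamples in the worst case to recover a $1-\varepsilon$ fraction of the benchmark's discoveries. We give a randomized procedure that succeeds with $m^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. Under the weaker guarantee $\mathrm{FDR}\le\alpha$, the cost is still at least exponential in $1/\varepsilon$ for large $m$. We also construct e-values on which $2\ell$ rounds of Lee and Ren's method make at least $m-1$ true discoveries, while any FDR-controlling procedure with $o(m^\ell)$ resamples makes none with probability at least $1-\alpha-o(1)$.

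## 1 Introduction

We consider testing $m\ge2$ null hypotheses with control of the false discovery rate (Benjamini and Hochberg, 1995). Write $\mathcal H_0$ for the true nulls and $\pi_0=|\mathcal H_0|/m$. With the convention $0/0=0$, a rejection set $A$ has

$$\mathrm{FDR}=\sum_{j\in\mathcal H_0}\mathbb E\left[\frac{\mathbf 1\{j\in A\}}{|A|}\right].$$

Applied to valid e-values, the e-BH procedure (Wang and Ramdas, 2022) bounds each summand by $\alpha/m$, and hence the FDR by $\pi_0\alpha$. These bounds are often loose. Building on Fithian and Lei (2022), Lee and Ren (2024) tighten them with e-BH-CC, which calibrates each hypothesis conditionally on a sufficient statistic. Their implementation needs only a way to resample the e-values, so one algorithm serves Gaussian, knockoff and conformal problems.

Some slack remains, because e-BH-CC calibrates against the size of the original rejection set and then returns a larger one. Calibrating again helps, but the earlier rounds must then be rerun on every resample. This paper asks how much of the remaining power any resampling algorithm can recover with a given number of resamples.

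### 1.1 A preview of the results

We compare procedures with *calibrated threshold rules*. Such a rule rejects $H_j$ when a given score exceeds a cutoff depending on the sufficient statistic. Its conditional FDR contributions, computed with its own rejection set in the denominator, are at most $\alpha/m$. The *miss rate* of a procedure is the largest expected fraction of such a rule's discoveries that it fails to make.

**A lower bound.** For fixed $k$ and $\alpha$, a resampling procedure with $\mathrm{FDR}\le\pi_0\alpha$ and $o(m^k)$ resamples has miss rate at least

$$\frac{1-\alpha}{k+1}-o(1)$$

(Theorem 2). This covers every method that uses resamples to build valid e-values and then applies e-BH. The method may be adaptive and randomized, and may resample its resamples to any depth.

**A nearly matching procedure.** Miss rate $\varepsilon$ is attainable with $m^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ resamples at fixed $\alpha$, with no Monte-Carlo term in the FDR bound (Theorem 1). Let $N^*$ be the optimal cost subject to $\mathrm{FDR}\le\pi_0\alpha$ and miss rate at most $\varepsilon$. For $\alpha\le1/2$, $\varepsilon\le1/16$ and $m\ge\varepsilon^{-2}$, the two theorems give

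$$\frac1\alpha\, m^{c/\varepsilon}\;\le\; N^*\;\le\;\frac{\log(2/\alpha)}{\alpha}\,m^{C\log(1/\varepsilon)/\varepsilon},$$

with absolute constants $c,C>0$. So every fixed accuracy has polynomial cost, but the degree must grow with the accuracy.

**Two bounds that assume only $\mathrm{FDR}\le\alpha$.** No resampling procedure attains miss rate $\varepsilon$ at a cost polynomial in $m$, $1/\alpha$ and $1/\varepsilon$ jointly (Theorem 3). In addition, at fixed $\alpha$ and $\ell$, matching even a fixed fraction greater than $\alpha$ of the power of $2\ell$-round e-BH-CC can require order $m^\ell$ resamples (Theorem 4).

The lower bounds are worst-case statements about general-purpose algorithms. They do not exclude shortcuts tailored to a particular model.

**Organization of the paper.** Section 2 defines the benchmark and the resampling model. Section 3 presents the procedure, and Sections 4 and 5 give the hard examples. Section 6 discusses limitations. Proofs are in Appendix A and related work is in Appendix B.

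## 2 Background

### 2.1 Conditional calibration

A *testing problem* consists of a sample space $\mathcal X$ and, for each $j\in[m]$, a real score $T_j$, a statistic $S_j$ and a Markov kernel $Q_j$. The law $Q_j(x,\cdot)$ depends on $x$ only through $S_j(x)$. It is concentrated on the *fiber* $\{y:S_j(y)=S_j(x)\}$, but need not charge every point of it. All functions are assumed measurable.

The data $X$ may have any distribution. The hypothesis $H_j$ states that $Q_j$ is the conditional law of $X$ given $S_j(X)$. In applications the scientific null implies $H_j$, which is enough for Theorem 1.

**Definition 1 (Calibrated threshold rules).** A map $R:\mathcal X\to2^{[m]}$ is a calibrated threshold rule at level $\alpha$ if, for all $x$ and $j$:

1. whenever $j\in R(x)$, $S_j(y)=S_j(x)$ and $T_j(y)\ge T_j(x)$, we have $j\in R(y)$;
2. its conditional contribution satisfies $\displaystyle\int\frac{\mathbf 1\{j\in R(y)\}}{|R(y)|}\,Q_j(x,dy)\le\frac\alpha m$.

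One example is BH on independent p-values, with $T_j=-p_j$ and $S_j=p_{-j}$. Another is e-BH-CC.

**Proposition 1.** Suppose $\mathbb E[e_j\mid S_j]\le1$ under $H_j$ for each $j$, and let $R^{(0)}$ be the e-BH rejection set. Then e-BH-CC is a calibrated threshold rule for the scores $T_j=e_j\,|R^{(0)}\cup\{j\}|$.

The assumption holds in Lee and Ren's Gaussian and conformal examples. For these scores, the benchmark includes every improvement of e-BH-CC that lowers its cutoffs while keeping the contributions at most $\alpha/m$.

### 2.2 Resampling procedures

**Definition 2 (Resampling procedures).** A resampling procedure starts from $X_0=X$ and observes the score vector $T(X_0)$. At step $i$ it chooses an earlier point $X_{i'}$ and an index $j$. A point $X_i\sim Q_j(X_{i'},\cdot)$ is then drawn *along* $j$, and the procedure observes $T(X_i)$. Eventually it returns a set $A\subseteq[m]$. All its choices may be adaptive and randomized.

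- Its *cost* $N$ is the supremum of the expected number of resamples, over all problems and data values.
- It is *valid* if $\mathrm{FDR}\le\alpha$ for every problem and distribution, and *$\pi_0$-valid* if always $\mathrm{FDR}\le\pi_0\alpha$.
- Its *miss rate* is at most $\varepsilon$ if $\mathbb E_x|R(x)\setminus A|\le\varepsilon|R(x)|$ for every problem, every $x$, and every calibrated threshold rule $R$ at level $\alpha$.

Here $\mathbb E_x$ refers to a run started at $X=x$. Lee and Ren's Monte-Carlo algorithms have this form, with the e-values as scores.

**Remark 1.** Theorems 2 and 3 remain true if the procedure also sees the points $X_i$, provided it accesses the problem only through scores and resampling. See Appendix A.7.

**Earlier attempts at using the remaining budget.** Fithian and Lei (2022, Section 2.5) refine their calibration recursively and report that more than two rounds are usually too expensive. Lee and Ren (2024, Appendix E) define any number of rounds and implement two. In a dependency-graph model, Nguyen and Fithian (2025) obtain an optimal rule as the limit of a decreasing iteration, which they do not implement. We know of no earlier lower bound on the resampling cost of such refinements, and no polynomial upper bound for competing with all calibrated threshold rules.

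## 3 Boosting with polynomially many resamples

Let $U$ be a positive function on $\mathcal X$, viewed as a forecast of the number of rejections. Define the *load*

$$L_j^U(x)=\frac m\alpha\int\frac{\mathbf 1\{T_j(y)\ge T_j(x)\}}{U(y)}\,Q_j(x,dy).$$

Calibration against $U$ keeps the hypotheses whose load is at most one. One could start from $U\equiv m$, replace $U$ by the number of hypotheses kept, and repeat. However, $1/U$ can grow by a factor of $m$ in one round, so rare points can dominate the next load.

We damp this iteration so that $U$ changes by at most a factor of two per round. Samples suited to one round can then be converted into samples suited to the next at constant expected overhead.

Fix $\varepsilon\in(0,1/2]$, and put $\delta=\varepsilon/20$ and $K=\lceil3\delta^{-1}\log m\rceil$. Call an estimate $\hat V$ of a positive number $V$ *accurate* if $|V/\hat V-1|\le\delta$.

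We recursively define randomized routines $\mathrm{Test}_k(x,j)$. Running them independently for $k=1,2,\dots$ gives weights $W_0(x,j)=1$ and

$$W_k=\begin{cases}\min\{1,2W_{k-1}\}&\text{if }\mathrm{Test}_k\text{ passes},\\ W_{k-1}/2&\text{if it fails}.\end{cases}$$

The doubling lets a hypothesis recover from a Monte-Carlo error. Define the deterministic functions

$$U_k(x)=\sum_{j=1}^m\mathbb E\,W_k(x,j),\qquad G_{k,j}(x)=\max_{0\le l<k}L_j^{U_l}(x).$$

The routine $\mathrm{Test}_k(x,j)$ estimates $G_{k,j}(x)+\delta$ by the method of the next lemma. It passes if the estimate is at most $1+6\delta$.

**Lemma 1.** Let $\Lambda=100\lceil2/\delta^3\rceil$. Using resampling and $\mathrm{Test}_1,\dots,\mathrm{Test}_{k-1}$, one can estimate either $G_{k,j}(x)+\delta$ or $U_{k-1}(x)$ accurately with probability at least $1-\delta$. The expected number of resamples is at most $\Lambda^k/(\alpha\delta)$.

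The growth factor $\Lambda$ does not depend on $m$, so order $\log m$ rounds have polynomial cost.

> **Algorithm 1: Damped conditional calibration**
>
> 1. Draw $k$ uniformly from $[K]$.
> 2. Compute estimates $\hat G_j$ of $G_{k,j}(X)+\delta$ for all $j$, and an estimate $\hat U$ of $U_{k-1}(X)$. Take medians of $O(\log(m/(\alpha\delta)))$ repetitions, so that each is inaccurate with probability at most $\delta\alpha/m$.
> 3. Set $\hat A=\{j:\hat G_j\le1+10\delta\}$.
> 4. Return $A=\hat A$ with probability $\min\{1,|\hat A|/\hat U\}/(1+16\delta)$, and $A=\varnothing$ otherwise.

**Theorem 1.** Let $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2]$. In every testing problem, Algorithm 1 has the following properties.

1. Under $H_j$, we have $\mathbb E[\mathbf 1\{j\in A\}/|A|\mid S_j]\le\alpha/m$. In particular, the algorithm is $\pi_0$-valid.
2. For every $x$, with probability at least $1-\varepsilon$, the set $A$ contains $R(x)$ for all calibrated threshold rules $R$ at level $\alpha$ simultaneously.
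3. Its cost is at most $\alpha^{-1}\log(2/\alpha)\,m^{C\log(1/\varepsilon)/\varepsilon}$ for an absolute constant $C$.

The proof is in Appendix A.3. Validity comes from one final calibration against $U_{k-1}$. For power, the total weight can be halved only about $\log m$ times, so in most rounds it is close to the number of surviving hypotheses.

By part 1, the quantities $m\mathbf 1\{j\in A\}/(\alpha|A|)$ are valid e-values. They are BH-sharp in Lee and Ren's terminology, and e-BH applied to them returns $A$.

## 4 Example: a chain hidden among decoys

### 4.1 Procedures with the e-BH guarantee

Fix an integer $r\ge1$. Levels $t$ range over $\{1,2,\dots\}\cup\{\infty\}$, with $\infty\pm1=\infty$. For each level and each $c\in[m]$, the sample space contains the following points.

| Point | Scores | $S_c$ | $S_j$ for $j\ne c$ |
|---|---|---|---|
| hub $h_t$ | all $0$ | $t$ | $t$ |
| chain point $y_{t,c}$ | $T_c=2$, all others $1$ | $t$ | $t-1$ |
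| decoy $d_{t,c}$ | $T_c=2$, all others $1$ | $t$ | $\infty$ |

We identify $y_{\infty,c}$ with $d_{\infty,c}$. As an exception to the table, $y_{1,c}$ is alone in its fiber for each $j\ne c$.

Put $a=\alpha/(1+(r-1)/m)$. On the fiber $\{S_j=t\}$, the null law assigns mass

$$\frac am\ \text{ to } y_{t,j},\qquad \frac{(r-1)a}m\ \text{ to } d_{t,j},\qquad \frac am\ \text{ to each } y_{t+1,c}\ (c\ne j),\qquad 1-\alpha\ \text{ to } h_t. \tag{1}$$

The benchmark rejects nothing at hubs, everything at decoys, and only $c$ at a chain point $y_{t,c}$ of finite level.

**Theorem 2.** Let $\alpha\in(0,1)$. Suppose a $\pi_0$-valid resampling procedure has cost $N$ and miss rate at most $\varepsilon$. Then, for all integers $k,r\ge1$,

$$(k+1)\varepsilon+\frac{k(r-1)+1}{m}+\frac{\alpha N}{m\,r^{k-1}}\ \ge\ 1-\alpha. \tag{2}$$

In particular:

1. If $\alpha$ and $k$ are fixed and $N=o(m^k)$ as $m\to\infty$, then $\liminf\varepsilon\ge(1-\alpha)/(k+1)$.
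2. If $\alpha\le1/2$ and $1/m\le\varepsilon\le1/16$, then $N\ge\alpha^{-1}(\varepsilon m)^{\lfloor1/(8\varepsilon)\rfloor}$.

The argument, given in Appendix A.4, follows the FDR budget up the chain. At $y_{1,c}$ the procedure must usually reject $c$ alone. This nearly exhausts the budget at level 1, which forces the same behavior at $y_{2,c}$, and so on. The constraint relaxes by only about $\varepsilon+r/m$ per level. At $y_{\infty,c}$, however, the procedure must reject almost everything.

It must therefore distinguish $y_{k+1,c}$ from $y_{\infty,c}$, which requires reaching the bottom of the chain. Each step down succeeds with probability $1/r$, and a wrong step gives no sign of being wrong.

**Remark 2.** For $\alpha\le1/2$, these scores are valid e-values on which e-BH rejects nothing. They therefore equal the scores of Proposition 1, and the example applies directly to attempts to sharpen e-BH-CC.

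### 4.2 Extension to all FDR-controlling procedures

Closure methods can exploit the gap between $\pi_0\alpha$ and $\alpha$ (Xu et al., 2025; Ramdas, 2026). To cover them, we modify the example so that each budget constraint comes from a distribution under which almost all hypotheses are null. Our construction then limits the number of decoys to about $1/\alpha$ per chain point.

**Theorem 3.** Let $\alpha\le1/2$, $\varepsilon\le1/100$ and $m\ge2\varepsilon^{-2}$. Every valid resampling procedure with miss rate at most $\varepsilon$ has cost

$$N\ \ge\ \frac{m}{6\alpha}\,\Big\lfloor\min\{1/\alpha,\ \varepsilon^2m\}\Big\rfloor^{\lfloor1/(100\varepsilon)\rfloor-1}.$$

The construction and proof are in Appendix A.5.

## 5 Example: multiple rounds of e-BH-CC

Multi-round e-BH-CC changes its scores in every round, so Theorem 1 does not give a cheap substitute for it. We show that none exists in general.

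We use the version that retains earlier rejections (Lee and Ren, 2024, Appendix E), without a mask and at level $\beta$. It starts from the e-BH set $R^{(0)}$. Write $r_j=|R^{(k-1)}\cup\{j\}|$. The set $R^{(k)}(x)$ consists of $R^{(k-1)}(x)$ and every $j$ such that, for $Y\sim Q_j(x,\cdot)$,

$$\mathbb E\left[\frac{\mathbf 1\{j\in R^{(k-1)}(Y)\ \text{ or }\ e_j(Y)r_j(Y)\ge e_j(x)r_j(x)\}}{r_j(Y)}\right]\le\frac\beta m\,\mathbb E\,e_j(Y). \tag{3}$$

This is their sign criterion for the calibration function, for positive e-values.

Let $n=\lfloor\beta m/3\rfloor$, and let $Z$ range over the $n$-subsets of $[m]$. There are three kinds of points, and every statistic not specified below equals $0$.

- A *plain* point is a set $Z$.
- An *idle* point $(t,i,Z)$, with $t\ge1$ and $i\notin Z$, has $S_i=t$.
- An *active* point $(t,i,c,Z)$, with height $t\ge0$ and distinct $i,c\in Z$, has $S_i=t+1$ and $S_c=t$.

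Set $e_j=1/2$ for $j\in Z$ and $e_j=1/3$ otherwise, except that all e-values equal $1/\beta$ at active points of height $0$.

On $\{S_j=0\}$, the null law is uniform over plain points. On $\{S_i=t\}$ with $t\ge1$, it draws $Z$ uniformly. It returns $(t,i,Z)$ if $i\notin Z$, and otherwise returns $(t-1,i,c,Z)$ with $c$ uniform in $Z\setminus\{i\}$.

**Theorem 4.** Let $\alpha,\beta\in(0,1)$, $n\ge2$ and $\ell\ge1$. The $e_j$ are valid e-values. If $X$ is uniform over active points of height $\ell$, then all $m$ hypotheses are false, and:

1. $2\ell$ rounds of e-BH-CC at level $\beta$ always reject at least $m-1$ of them;
2. every resampling procedure that is valid at level $\alpha$, has cost $N$ and uses the scores $T_j=e_j$ satisfies
$$\mathbb P(A\ne\varnothing)\le\alpha+\frac{N}{(n-1)^\ell}.$$

The proof is in Appendix A.6. One round finds the hidden index $c$, and the next turns that single discovery into $m-1$. A resampling procedure must instead guess $\ell$ hidden indices in succession.

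## 6 Discussion

For given scores, polynomially many resamples bring a procedure within any fixed fraction of every calibrated threshold rule. Under the guarantee $\mathrm{FDR}\le\pi_0\alpha$, no fixed polynomial makes the worst-case loss vanish. When scores are updated between rounds, as in multi-round e-BH-CC, a cost exponential in the number of rounds can be unavoidable.

Two gaps remain. The exponents in Theorems 1 and 2 differ by a factor of order $\log(1/\varepsilon)$. Also, under $\mathrm{FDR}\le\alpha$ alone, the base in Theorem 3 is at most $1/\alpha$, and we do not know whether it can grow with $m$ at fixed $\alpha$.

Algorithm 1 is randomized, and its exponent is too large for practical use. Our benchmark does not cover compound e-values whose conditional means exceed one, which can arise with knockoffs. Finally, the hard examples are artificial. They show that a general guarantee of fast, nearly lossless calibration needs more structure than the ability to resample.

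## References

- Behnezhad, S., Roghani, M. and Rubinstein, A. (2023). Local computation algorithms for maximum matching: new lower bounds. arXiv:2311.09359.
- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *JRSS B*.
- Dai, J., Ghaffari, M. and Portmann, J. (2025). Constant approximation of arboricity in near-optimal sublinear time. arXiv:2512.18416.
- Eden, T., Mossel, S. and Ron, D. (2021). Approximating the arboricity in sublinear time. arXiv:2110.15260.
- Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Annals of Statistics*.
- Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*.
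- Keane, M. and O'Brien, G. (1994). A Bernoulli factory. *ACM TOMACS*.
- Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.
- Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.
- Nguyen, D. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.
- Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.
- Rubinstein, A. (1989). The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review*.
- Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B*.
- Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.
- Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

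## A Technical proofs

### A.1 Proof of Proposition 1

Let $R$ be the set of positive boosted e-values and put $r_j=|R^{(0)}\cup\{j\}|$. By Lee and Ren's construction, $j\in R$ exactly when $T_j$ passes a cutoff depending on $S_j$. The boosted e-value is then $m/(\alpha r_j)$. The proofs of their Theorems 1 and 2 show that its conditional null mean is at most $\mathbb E[e_j\mid S_j]$, and that $R\supseteq R^{(0)}$.

It follows that $|R|\ge r_j$ for $j\in R$. Hence e-BH on the boosted e-values returns exactly $R$, and

$$\mathbb E\left[\frac{\mathbf 1\{j\in R\}}{|R|}\,\Big|\,S_j\right]\le\mathbb E\left[\frac{\mathbf 1\{j\in R\}}{r_j}\,\Big|\,S_j\right]\le\frac\alpha m.\qquad\square$$

### A.2 Proof of Lemma 1

We build two families of rejection samplers. Each repeats independent trials until one is accepted.

**Sampling indices.** Fix $x$, and define $\nu_l(j,w)=w\,\mathbb P(W_l(x,j)=w)$. This measure has total mass $U_l(x)$. The sampler $I_l(x)$ will draw from its normalization.

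The sampler $I_0(x)$ returns $(j,1)$ with $j$ uniform. A trial of $I_l(x)$ draws $(j,w)$ from $I_{l-1}(x)$ and runs $\mathrm{Test}_l(x,j)$ to update $w$ to $w'$. It then draws $\xi\sim\mathrm{Unif}[0,1]$ and accepts $(j,w')$ if $\xi\le w'/(2w)$. This ratio always lies in $[1/4,1]$.

One trial accepts $(j,w')$ with probability $\nu_l(j,w')/(2U_{l-1}(x))$. So the output has the required law, and the acceptance probability is

$$\frac{U_l(x)}{2U_{l-1}(x)}\in[1/4,1]. \tag{4}$$

Every trial with $\xi\le1/4$ is accepted. The accepted trial therefore has $\xi\le1/4$ with probability exactly

$$\frac{U_{l-1}(x)}{2U_l(x)}\in[1/4,1]. \tag{5}$$

Thus one call to $I_l(x)$ supplies a coin with bias (5).

**Sampling points.** Fix $(x,j)$ and adjoin an extra point $\dagger$. Let $\mu_l$ give mass $\delta$ to $\dagger$, and on $\mathcal X$ set

$$\mu_l(dy)=\frac m\alpha\,\frac{\mathbf 1\{T_j(y)\ge T_j(x)\}}{U_l(y)}\,Q_j(x,dy).$$

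Its total mass is $|\mu_l|=L_j^{U_l}(x)+\delta$. The sampler $P_l$ will draw from $\mu_l/|\mu_l|$.

A trial of $P_0$ accepts $\dagger$ with probability $\alpha\delta/(1+\alpha\delta)$. Otherwise it draws $y\sim Q_j(x,\cdot)$ and accepts if $T_j(y)\ge T_j(x)$. Since $U_0=m$, the output law is correct and the acceptance probability is $q_0=\alpha|\mu_0|/(1+\alpha\delta)$. The expected number of resamples is $1/(\alpha|\mu_0|)\le1/(\alpha\delta)$.

A trial of $P_l$ draws from $P_{l-1}$. It accepts $\dagger$ with probability $1/2$, and accepts $y\in\mathcal X$ using the coin (5) at $y$. The output law is again correct, and the acceptance probability is $q_l=|\mu_l|/(2|\mu_{l-1}|)\ge1/4$. Consequently,

$$|\mu_l|=\frac{1+\alpha\delta}{\alpha}\,2^l\,q_0q_1\cdots q_l. \tag{6}$$

**Estimation.** Put $b=\lceil2/\delta^3\rceil$. For each $l<k$, make $2^{k-l}b$ independent calls to $P_l$, and let $\tau_l$ be their average number of trials. Trial counts are geometric, so the variables $q_l\tau_l$ are independent with mean one and variance at most $2^{l-k}/b$.

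Estimate $|\mu_l|$ by replacing each $q_i$ in (6) with $1/\tau_i$. The ratio of the true value to its estimate is $M_l=\prod_{i\le l}q_i\tau_i$. This is a mean-one martingale with variance at most $e^{1/b}-1\le2/b$. The martingale maximal inequality gives

$$\mathbb P\Big(\max_{l<k}|M_l-1|>\delta\Big)\le\frac2{b\delta^2}\le\delta.$$

Outside this event, the largest of the estimates is accurate for $G_{k,j}(x)+\delta$. The same method estimates $U_{k-1}(x)$, using the samplers $I_l(x)$, identity (4) and $U_0=m$.

**Cost.** Let $C_k^T$, $C_k^I$ and $C_k^P$ be the worst-case expected costs of $\mathrm{Test}_k$, $I_k$ and $P_k$, in units of $1/(\alpha\delta)$. Then $C_0^I=0$ and $C_0^P\le1$. By Wald's identity,

$$C_k^T\le b\sum_{l<k}2^{k-l}C_l^P,\qquad C_k^I\le4(C_{k-1}^I+C_k^T),\qquad C_k^P\le4(C_{k-1}^P+C_k^I).$$

With $\Lambda=100b$, induction gives

$$C_k^T\le3b\Lambda^{k-1},\qquad C_k^I\le24b\Lambda^{k-1},\qquad C_k^P\le\Lambda^k.$$

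Since also $C_l^I\le\Lambda^l$, both estimators cost at most $3b\Lambda^{k-1}\le\Lambda^k$ units. $\square$

### A.3 Proof of Theorem 1

Define the decreasing sets $A_k(x)=\{j:G_{k,j}(x)\le1+7\delta\}$.

**Lemma 2.** Every calibrated threshold rule satisfies $R(x)\subseteq A_k(x)$ for all $x$ and $k$. If $A_K(x)\ne\varnothing$, then

$$\frac1K\sum_{k=1}^K\min\left\{1,\frac{|A_k(x)|}{U_{k-1}(x)}\right\}\ge1-\delta.$$

*Proof.* We have $(1+4\delta)/(1-\delta)\le1+6\delta\le(1+8\delta)/(1+\delta)$. Hence $\mathrm{Test}_k$ passes with probability at least $1-\delta$ when $G_{k,j}\le1+3\delta$. It fails with probability at least $1-\delta$ when $j\notin A_k$.

We show by induction that $U_k\ge|R|/(1+3\delta)$ everywhere. This holds for $k=0$. Suppose it holds for all $l<k$, and let $j\in R(x)$. By the threshold property, every point $y$ counted in $L_j^{U_l}(x)$ has $j\in R(y)$. Calibration then gives $G_{k,j}(x)\le1+3\delta$. So each of the first $k$ tests at $(x,j)$ fails with probability at most $\delta$.

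Put $V_l=1/W_l-1$. A pass gives $V_l\le V_{l-1}/2$, and a failure gives $V_l=2V_{l-1}+1$. By independence of the tests,

$$\mathbb EV_l\le\left(\tfrac12+\tfrac32\delta\right)\mathbb EV_{l-1}+\delta\le\tfrac23\,\mathbb EV_{l-1}+\delta.$$

Thus $\mathbb EV_k\le3\delta$, and Jensen's inequality gives $\mathbb EW_k\ge1/(1+3\delta)$. Summing over $j\in R(x)$ completes the induction. The bound $G_{k,j}(x)\le1+3\delta$ proves the first claim.

For the second claim, fix $x$. If $j\notin A_k$, then $\mathbb EW_k\le\frac23\mathbb EW_{k-1}$. Since the $A_k$ decrease and all weights are at most one,

$$U_k\le\bar U_k:=\sum_j(2/3)^{\#\{1\le l\le k\,:\,j\notin A_l\}}.$$

Put $\lambda_k=1-|A_k|/\bar U_{k-1}\in[0,1]$. Then $\bar U_k=(1-\lambda_k/3)\bar U_{k-1}$. As $\bar U_0=m$ and $\bar U_K\ge1$, we get $\sum_{k\le K}\lambda_k\le3\log m\le\delta K$. The $k$th term in the claimed average is at least $1-\lambda_k$. $\square$

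**Validity.** For any positive $U$ and any $\gamma>0$,

$$\int\frac{\mathbf 1\{L_j^U(y)\le\gamma\}}{U(y)}\,Q_j(x,dy)\le\frac{\gamma\alpha}m. \tag{7}$$

Indeed, within a fiber the load is a nonincreasing function of $T_j$. So $\{L_j^U\le\gamma\}$ is empty or a countable increasing union of sets $\{T_j\ge t\}$, each with integral at most $\gamma\alpha/m$.

Condition on $k$ and $X=x$. If $\hat G_j$ is accurate and $j\in\hat A$, then

$$L_j^{U_{k-1}}(x)\le(1+\delta)(1+10\delta)-\delta\le1+11\delta.$$

If $\hat U$ is accurate, then $1/\hat U\le(1+\delta)/U_{k-1}(x)$. Allowing for either estimate to be inaccurate, we obtain

$$\mathbb E_x\left[\frac{\mathbf 1\{j\in A\}}{|A|}\,\Big|\,k\right]\le\frac1{1+16\delta}\left[(1+\delta)\frac{\mathbf 1\{L_j^{U_{k-1}}(x)\le1+11\delta\}}{U_{k-1}(x)}+\frac{2\delta\alpha}m\right].$$

Integrate over the fiber using (7). Part 1 follows because $(1+\delta)(1+11\delta)+2\delta\le1+16\delta$.

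**Power.** If $A_K(x)$ is empty, Lemma 2 leaves nothing to prove. Otherwise, given $k$, all $m+1$ estimates are accurate with probability at least $1-2\delta$. On that event $\hat A\supseteq A_k(x)$, since $(1+8\delta)/(1-\delta)\le1+10\delta$. Also $1/\hat U\ge(1-\delta)/U_{k-1}(x)$. By Lemma 2,

$$\mathbb P_x\big(A\supseteq A_K(x)\big)\ge\frac{(1-2\delta)(1-\delta)^2}{1+16\delta}\ge1-20\delta=1-\varepsilon.$$

**Cost.** By Lemma 1, the cost is $O\big(m\log(m/(\alpha\delta))\,\Lambda^K/(\alpha\delta)\big)$. Here $K=O(\varepsilon^{-1}\log m)$ and $\log\Lambda=O(\log(1/\varepsilon))$, which gives part 3. $\square$

### A.4 Proof of Theorem 2

All three lower bounds use the following coupling. We may assume $N<\infty$.

Let $\mathcal X$ be countable, let $\rho:\mathcal X\to\mathcal X$, and call some points *terminal*. Suppose that every nonterminal $x$ satisfies $T(\rho x)=T(x)$, and that $\rho$ maps $Q_j(x,\cdot)$ to $Q_j(\rho x,\cdot)$ for every $j$.

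Given a nonterminal $x_0$, run the procedure from $z_0=\rho x_0$. When $z_i$ is drawn from $Q_j(z_{i'},\cdot)$, draw its *lift* $x_i$ from $Q_j(x_{i'},\cdot)$ conditioned on $\rho x_i=z_i$, using fresh randomness. Descendants of terminal lifts are not lifted.

**Lemma 3.** The total variation distance between the output laws from $x_0$ and from $z_0$ is at most the probability that some lift is terminal.

*Proof.* Condition on a past with no terminal lift. Then $z_i$ follows the image of $Q_j(x_{i'},\cdot)$ under $\rho$, so $x_i$ follows $Q_j(x_{i'},\cdot)$. Unless $x_i$ is terminal, it has the same scores as $z_i$. Up to the first terminal point, the lifts therefore form a run from $x_0$ with the same decisions. $\square$

The lifts do not affect the run from $z_0$, so we may generate them after conditioning on that whole run.

**The benchmark is a calibrated threshold rule.** On $\{S_j=t\}$ with $t$ finite, it rejects $j$ exactly when $T_j=2$. Its contribution is $(a/m)(1+(r-1)/m)=\alpha/m$. On $\{S_j=\infty\}$ it rejects $j$ exactly when $T_j\ge1$, again with contribution $\alpha/m$. On singleton fibers it does not reject $j$.

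**Following the budget.** Define

$$u_t=\frac1m\sum_c\mathbb E_{y_{t,c}}\frac{\mathbf 1\{c\in A\}}{|A|},\qquad v_t=\frac1m\sum_c\mathbb E_{y_{t,c}}\frac{|A\setminus\{c\}|}{|A|}.$$

The miss-rate assumption gives

$$u_t+v_t\ge1-\varepsilon\quad(t<\infty),\qquad v_\infty\ge1-\varepsilon-1/m. \tag{8}$$

Under the point mass at $y_{1,c}$, every $H_j$ with $j\ne c$ is true. Hence $v_1\le\alpha$.

Now let $X$ have law (1) with $t$ finite, so that $H_j$ is true. Every other $H_i$ is false, because $h_t$ has positive probability while $y_{t,i}$ has none. By $\pi_0$-validity, $\mathbb E[\mathbf 1\{j\in A\}/|A|]\le\alpha/m$. Drop the hub and decoy terms and sum over $j$ to get $a(u_t+v_{t+1})\le\alpha$.

With (8), this gives $v_{t+1}\le v_t+\varepsilon+(r-1)/m$. Therefore

$$v_{k+1}\le\alpha+k\varepsilon+k(r-1)/m. \tag{9}$$

**Hiding the bottom of the chain.** Let $\rho$ replace every level by $\infty$, and let the terminal points be the $y_{1,c}$. The assumptions of Lemma 3 follow from (1). Take $x_0=y_{k+1,c}$.

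Call a resample *marked* if it was drawn along $j$ and has $T_j=2$. In a fiber of finite level $t$, a marked resample lifts to $y_{t,j}$ with probability $1/r$, and otherwise to $d_{t,j}$. All other lifts are determined by the parent's lift. We can thus generate all lifts from one independent coin of bias $1/r$ per marked resample.

Fix the run from $z_0$ and a path from its root to one resample. Track the levels of the fibers in which successive lifts are drawn. The first level is at least $k$. It can fall only when the path leaves a marked point along an index different from the one used to draw it. At such a departure, a finite level falls by one if that point's coin succeeds, and otherwise becomes $\infty$ permanently. The positions of these departures are determined by the fixed run.

For the endpoint to be terminal, there must be at least $k-1$ departures, all successful. The endpoint must also be marked, with a successful coin of its own. So a marked resample has a terminal lift with conditional probability at most $r^{-k}$, and an unmarked one never does.

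Given the past, each resample is marked with probability $ra/m\le r\alpha/m$. The expected number of marked resamples is thus at most $r\alpha N/m$. A union bound and Lemma 3 give

$$v_\infty-v_{k+1}\le\frac{\alpha N}{m\,r^{k-1}}. \tag{10}$$

Combining (8), (9) and (10) proves (2).

For part 1, take $r=\lceil\gamma m\rceil$, let $m\to\infty$, and then let $\gamma\downarrow0$. For part 2, take $r=\lceil\varepsilon m\rceil$ and $k=\lfloor1/(8\varepsilon)\rfloor$. The first two terms of (2) sum to at most $(2k+2)\varepsilon\le3/8$. Hence $N\ge m(\varepsilon m)^{k-1}/(8\alpha)\ge(\varepsilon m)^k/\alpha$. $\square$

### A.5 Proof of Theorem 3

Put

$$n=\lfloor\varepsilon m\rfloor,\qquad r=\lfloor\min\{1/\alpha,\varepsilon^2m\}\rfloor,\qquad k=\lfloor1/(100\varepsilon)\rfloor,\qquad a=(1-2\varepsilon)\alpha.$$

Then $n+1\le2\varepsilon m$, $r\le\varepsilon(n+1)$ and $\alpha/a\le1+3\varepsilon$.

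**Points and scores.** A *frame* is a triple $F=(B,B',c)$, where $B,B'$ are disjoint $n$-subsets of $[m]$ and $c\in B'$. At each level $t$ there are hubs $h_{t,D}$ indexed by $n$-sets $D$, chain points $y_{t,F}$, and decoys $d_{t,F}$. We identify $y_{\infty,F}$ with $d_{\infty,F}$. Each chain point or decoy $x$ also has a *shadow* $x^*$. Shadows use up the budget of hypotheses that are otherwise inactive at $x$.

All scores are $0$ at hubs and $3$ at shadows. At a chain point or decoy, $T_c=2$, $T_j=1$ for $j\in B$, and the other scores are $0$.

**Statistics.** At a hub or shadow, every $S_j$ equals the point itself. At chain points and decoys, set

$$S_c(y_{t,F})=S_c(d_{t,F})=h_{t,B},$$

$$S_j(y_{t,F})=h_{t-1,B'}\ \ (t\ge2),\qquad S_j(d_{t,F})=h_{\infty,B'}\qquad\text{for }j\in B.$$

In all remaining cases, $S_j(x)=x^*$.

**Null laws.** Let $\mu_{t,D}$ be the measure with the following weights:

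- $1$ on $h_{t,D}$;
- $a$, spread uniformly over the $y_{t,F}$ with $B=D$;
- $(r-1)a$, spread uniformly over the $d_{t,F}$ with $B=D$;
- $a$, spread uniformly over the $y_{t+1,F}$ with $B'=D$;
- on each shadow $x^*$, the weight of $x$ multiplied by $a/(1-a)$.

On the fiber $\{S_j=h_{t,D}\}$, the null law is the normalized restriction of $\mu_{t,D}$. On a fiber $\{x,x^*\}$ it is $(1-a,a)$. All other fibers are singletons.

For $j\notin D$, every $j$-fiber charged by $\mu_{t,D}$ is the fiber of $h_{t,D}$, a pair $\{x,x^*\}$, or a singleton. Hence all $H_j$ with $j\notin D$ are true under the normalization of $\mu_{t,D}$.

**The benchmark.** Reject nothing at hubs, $\{c\}$ at chain points of finite level, $B\cup\{c\}$ at decoys, and $[m]\setminus(B\cup\{c\})$ at shadows.

On a hub fiber this rule rejects $j$ when $T_j\ge2$ at finite levels, and when $T_j\ge1$ at level $\infty$. The normalizing constant is at least one, so in both cases the contribution is at most

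$$\frac a{m-n}\left(1+\frac{r-1}{n+1}\right)\le\frac{(1-2\varepsilon)(1+\varepsilon)}{1-\varepsilon}\cdot\frac\alpha m\le\frac\alpha m.$$

On a pair $\{x,x^*\}$ it can reject $j$ only at the shadow, with contribution at most $a/(m-n-1)\le\alpha/m$. On singleton fibers it does not reject $j$. It is therefore a calibrated threshold rule.

**Following the budget.** Averaging over a uniform frame, define

$$u_t=\mathbb E_F\,\mathbb E_{y_{t,F}}\frac{|A\setminus B|}{|A|},\qquad v_t=\mathbb E_F\,\mathbb E_{y_{t,F}}\frac{|A\setminus B'|}{|A|}.$$

Since $B$ and $B'$ are disjoint, the miss-rate assumption gives $u_t+v_t\ge1-\varepsilon$. At any shadow and for any $n$-set $D$, it also gives

$$\mathbb E_{x^*}\frac{|A\setminus D|}{|A|}\ge\frac{(1-\varepsilon)(m-n-1)-n}m\ge1-4\varepsilon.$$

The total mass of $\mu_{t,D}$ is $1+w$, where $w=(r+1)a/(1-a)\le3$. Its shadows have mass $aw$. Apply FDR control under the normalized measure, drop the hub and decoy terms, and average over $D$:

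$$a(u_t+v_{t+1})+aw(1-4\varepsilon)\le\alpha(1+w).$$

Thus $u_t+v_{t+1}\le1+3\varepsilon+7\varepsilon w\le1+24\varepsilon$, and so $v_{t+1}\le v_t+25\varepsilon$.

Under the law $(1-a,a)$ on $\{y_{1,F},y_{1,F}^*\}$, every $H_j$ with $j\ne c$ is true. This gives $(1-a)v_1+a(1-4\varepsilon)\le\alpha$, whence $v_1\le7\varepsilon$. Therefore $v_{k+1}\le7\varepsilon+1/4$.

At $y_{\infty,F}$, the miss rate gives $\mathbb E|A\cap B|\ge n-\varepsilon(n+1)\ge(1-2\varepsilon)n$. Moreover,

$$\frac{|A\setminus B'|}{|A|}\ge\frac{|A\cap B|}{|A\cap B|+n}\ge\frac{|A\cap B|}{2n}.$$

Hence $v_\infty\ge1/2-\varepsilon$, and $v_\infty-v_{k+1}\ge1/4-8\varepsilon>1/6$.

**Hiding the bottom of the chain.** Let $\rho$ replace levels by $\infty$, and declare the $y_{1,F}$ and their shadows terminal. Lemma 3 applies with $x_0=y_{k+1,F}$.

Before a terminal point is reached, moves within singleton fibers or pairs $\{x,x^*\}$ have determined lifts. They preserve the underlying point, so they may be deleted from a path. Among the remaining moves, the level falls only when the path leaves a marked point along an index in its set $B$. As before, this succeeds with probability $1/r$ and otherwise leads to level $\infty$ permanently.

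Each resample is marked with probability at most $ra/(m-n)\le r\alpha/m$. Thus (10) holds here too, and $N\ge m\,r^{k-1}/(6\alpha)$. $\square$

### A.6 Proof of Theorem 4

Put $\theta=n/m\le\beta/3$. On every fiber, the null mean of $e_j$ lies in $[1/3,2/3]$, so the e-values are valid. Under the stated law of $X$, each fiber $\{S_j=0\}$ has positive probability, while plain points have none. So every $H_j$ is false.

**Part 1.** We first show by induction on the round that no rejection ever occurs at a plain or idle point $x$. The e-BH set is empty there. Suppose the claim holds through round $k-1$.

If $S_j(x)=0$, all plain points with $j\in Z$ count in (3), so its left side is at least $\theta>\beta/m$. If $x=(t,i,Z)$ is idle and $j=i$, all idle points in that fiber count, so the left side is at least $1-\theta>\beta/m$. In both cases (3) fails.

We next show by induction on $t$ that an active point $x=(t,i,c,Z)$ has $R^{(2t)}(x)\supseteq[m]\setminus\{i\}$. At height $0$, e-BH rejects everything.

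For $t\ge1$, consider (3) with $j=c$ in round $2t-1$. Idle resamples do not count, since they have $e_cr_c=1/3<e_c(x)r_c(x)$. Active resamples have total probability $\theta$, and they have $r_c=m$ by induction. The left side is at most $\theta/m\le\beta/(3m)$, so $c\in R^{(2t-1)}(x)$.

In round $2t$, each $j\notin\{i,c\}$ has $e_j(x)r_j(x)\ge2/3$. Its resamples are plain and have $e_jr_j\le1/2$. The left side of (3) is zero, so $j$ is rejected.

**Part 2.** Let $\rho$ map each point to its set $Z$, and declare active points of height $0$ terminal. The assumptions of Lemma 3 hold. The point $\rho X$ is uniform over plain points. Under this law all hypotheses are true, so a run from $\rho X$ makes a rejection with probability at most $\alpha$.

Condition on that run and on the index $i$ of $X$. Regard $X$ as having been drawn along $i$ from the fiber $\{S_i=\ell+1\}$. Along a fixed path, repeating the previous index preserves the level of the fiber. Changing the index leads permanently to plain points, unless the current lift is active and the new index is its hidden $c$. In that case the level falls by one.

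Given the run and the earlier lifts, each such match has probability at most $1/(n-1)$. Terminal points are drawn at level $1$, so reaching one requires $\ell$ matches with no failure. A union bound over resamples and Lemma 3 give $\mathbb P(A\ne\varnothing)\le\alpha+N(n-1)^{-\ell}$. $\square$

### A.7 Proof of Remark 1

Suppose a procedure can read data points in $[0,1]$. Define a score-only procedure by feeding it a fresh uniform number in place of each data point. We show that this procedure inherits its guarantees on any countable problem, which is all that Theorems 2 and 3 use.

Enlarge the sample space to $\mathcal X\times[M]$. Scores and statistics ignore the second coordinate, which is drawn uniformly at the start and at each resampling step. This preserves the true nulls and the calibrated threshold rules. Now rename the points by independent uniform labels in $[0,1]$, which are almost surely distinct. The original guarantees hold for almost every labeling, and hence on average over labelings.

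During the first $J$ resamples, the labels are fresh unless the second coordinate repeats. This has probability at most $(J+1)^2/M$. Letting $M\to\infty$ and then $J\to\infty$ shows that the score-only procedure has cost at most $N$.

Its output law is then within $N/J+(J+1)^2/M$ of the averaged output law in total variation. The FDR and miss-rate bounds pass to the same limit. $\square$

## B Related literature

Conditional calibration is due to Fithian and Lei (2022). Luo, Fithian and Lei (2022) and Lee and Ren (2024) develop Monte-Carlo implementations, which motivate Definition 2. Inequality (7) is the standard calibration step. Iterating downward toward an optimal rule appears in Nguyen and Fithian (2025), who also note that a truncated iteration can be made valid by random pruning. The last step of Algorithm 1 is a variant of the pruning of Fithian and Lei (2022) and the stochastic rounding of Xu and Ramdas (2023).

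The closest precedent for Theorems 2 and 3 is Behnezhad, Roghani and Rubinstein (2023). They prove a $\Delta^{\Omega(1/\varepsilon)}$ query bound for locally computing approximate matchings in graphs of degree $\Delta$. The idea of hiding a chain of length about $1/\varepsilon$ among misleading neighbors is theirs. In our setting the constraints along the chain come from FDR control under different distributions, and we do not use their theorem. The induction along the chain also resembles Rubinstein's (1989) electronic mail game.

Lemma 1 combines several classical devices: sampling from multiplicative weights by filtering (Freund, 1995), a simple Bernoulli factory (Keane and O'Brien, 1994), product estimators (Jerrum, Valiant and Vazirani, 1986), and multilevel sample allocation (Giles, 2008). Eden, Mossel and Ron (2021) and Dai, Ghaffari and Portmann (2025) simulate related deletion processes on graphs by recursive sampling.
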